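# A critical radius for superlinear convergence of a second-derivative SQP method with a 'trust-region-free' predictor step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Robinson (2012, *IMA J. Numer. Anal.*, **32**, 580–601) proposed a nonmonotone sequential quadratic programming (SQP) method whose predictor step has no trust-region constraint. They stated that, for a large enough penalty parameter, it converges superlinearly near any solution satisfying the strong second-order sufficient conditions. We show that this is false in general and determine exactly how much of it is true. The values, first derivatives and Lagrangian Hessian at such a solution define a critical radius, which is finite unless that Hessian is positive semidefinite. Superlinear convergence is guaranteed for all twice continuously differentiable problems with these data if and only if the maximum trust-region radius is below the critical radius. Otherwise, if the solution is not a vertex, there are a problem, two fixed predictor matrices and an open set of starting points for which every trial step fails, once the initial radius is at least critical. The accepted points then converge only linearly, however many nonmonotone steps are allowed. At a vertex the iterates can fail to converge for every bounded choice of predictor matrices. We also prove that accepted points which converge to such a solution do so at least R-linearly, and that a bound on the Cauchy step restores superlinear convergence.

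*Keywords:* nonlinear programming; sequential quadratic programming; $\ell_1$-penalty function; Maratos effect; watchdog technique; lower bounds.

## 1. Introduction

Gould & Robinson (2010a,b, 2012) developed second-derivative SQP methods for the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1, \tag{$\ell_1$-$\sigma$}$$
in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, $\sigma>0$ and $[v]^-=\min(0,v)$. This is the exact penalty formulation of
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad c(x)\ge0. \tag{NP}$$
These methods obtain a predictor step from a convex model of $\phi$. They minimize a second-derivative model along it to obtain a Cauchy step, and then compute an accelerator step. A watchdog strategy (Chamberlain *et al.*, 1982) is intended to overcome the Maratos effect (Maratos, 1978).

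The 2012 method removes the trust-region constraint from the predictor subproblem. Theorems 3.10 and 3.11 of that paper assert that superlinear convergence is preserved, on the grounds that this constraint was eventually inactive anyway. However, the Cauchy step was changed too. The search for it formerly ended at the predictor step, and it now continues to the trust-region boundary. The radius does not shrink to zero, so the search can find negative curvature at a fixed distance from the solution. Every trial step must match a fraction of the resulting model decrease, which the Newton step cannot do.

In this paper we show that the two theorems are false as stated, and we find the exact condition under which superlinear convergence can be guaranteed. With each regular solution we associate a critical radius $\Delta_*\in(0,\infty]$. The guarantee holds for all problems with the same local data precisely when the maximum radius $\Delta_u$ satisfies $\Delta_u<\Delta_*$.

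The failure can be much worse than an occasional wasted step. The Maratos effect may reject the first step of each watchdog sequence, and negative curvature may spoil the second. The fallback step then succeeds, so the radius is never reduced and the pattern repeats forever. Accuracy $\epsilon$ costs $\Theta(\log(1/\epsilon))$ predictor subproblems, whereas on smooth problems Newton's method needs $O(\log\log(1/\epsilon))$ steps.

The closest result known to us is that of Yuan (1984), who exhibited linear convergence of a monotone trust-region method for nonsmooth optimization. It is also classical that local SQP theory must exclude distant solutions of nonconvex subproblems (Robinson, 1974). We return to these comparisons in Section 6.

Section 2 describes the algorithm. Section 3 defines $\Delta_*$ and proves the positive results, and Section 4 proves the matching negative ones. Section 5 gives two explicit examples in two variables, and Section 6 concludes.

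### 1.1 Notation

We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$ and $\mathcal L(x,y)=f(x)-y^Tc(x)$. Derivatives of $\mathcal L$ are with respect to $x$. An index set used as a subscript selects rows, $\|\cdot\|$ is the Euclidean norm and $e$ is the vector of ones. The symbol $\kappa$ denotes a positive constant whose value may change between occurrences.

## 2. Algorithm

We describe Algorithm 2.1 of Gould & Robinson (2012) in the setting of its local theorems, so exact Hessians are used and an accelerator step is always computed. The parameters satisfy
$$0<\eta<1,\quad 0<\eta_S\le\eta_{VS}<1,\quad 0<\eta_c<1<\eta_e,\quad 0<\Delta_{\rm RESET}\le\Delta_u,\quad \tau_f\ge1.$$
We write $F\ge1$ for the parameter *max_fails*.

Let a point $x$, a positive-definite matrix $B$ and a radius $\Delta$ be given. For symmetric $W$ put
$$M_x^W(s)=f(x)+g(x)^Ts+\tfrac12s^TWs+\sigma\|[c(x)+J(x)s]^-\|_1 .$$
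The *predictor step* $s^P$ minimizes $M_x^B$, and $y^P\in[0,\sigma]^m$ is its multiplier vector. Set $H_x=\nabla^2\mathcal L(x,y^P)$, $M_x=M_x^{H_x}$ and $\Delta M_x(s)=M_x(0)-M_x(s)$. The *Cauchy step* is $s^{CP}=\alpha s^P$, where $\alpha$ is a global solution of
$$\text{minimize}\quad M_x(\alpha s^P)\quad\text{subject to}\quad 0\le\alpha\le\Delta/\|s^P\|_\infty. \tag{2.1}$$
The *trial step* $s$ always satisfies
$$\Delta M_x(s)\ge\eta\,\Delta M_x(s^{CP})\ge0, \tag{2.2}$$
and is obtained in one of two ways.

**(EQP)** The accelerator $s^A$ minimizes the quadratic part of $M_x(s^P+s^A)$. The constraints are $\|s^A\|\le\tau_f\Delta$, and $[J(x)s^A]_i=0$ whenever $[c(x)+J(x)s^P]_i\le0$. The trial step is $s^P+s^A$ if this satisfies (2.2), and is $s^{CP}$ otherwise.

**(EIQP)** Let $z_i=-1$ if linearized constraint $i$ is violated at $s^{CP}$, and let $z_i=0$ otherwise. The subproblem is to minimize $M_x(s^{CP}+s^A)$ subject to $\|s^A\|_\infty\le\tau_f\Delta$, the linearized constraints with $z_i=0$, and the descent constraint
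$$(g(x)+H_xs^{CP}+\sigma J(x)^Tz)^Ts^A\le0.$$
The trial step is $s^{CP}+s^A$, where $s^A$ is a solution of least norm. By a solution we mean a stationary point whose value is at most $M_x(s^{CP})$, so that (2.2) holds. Our proofs are unchanged if solutions are required to be local minimizers.

It is convenient to group iterations into *cycles*. Each cycle starts at a *base point*, which is the most recent point to have been permanently accepted.

**ALGORITHM 2.1** (One cycle, from the base point $x_k$ with radius $\Delta$).

1. For $i=0,\dots,F$, compute the trial step $s_{k+i}$ at $x_{k+i}$, using a matrix $B_{k+i}$ and the radius $\Delta$. Form
$$r=\frac{\phi(x_k)-\phi(x_{k+i}+s_{k+i})}{\Delta M_{x_k}(s_k)}.$$
   - If $r\ge\eta_S$, end the cycle with the new base point $x_{k+i}+s_{k+i}$. The new radius is $\min(\max(\eta_e\Delta,\Delta_{\rm RESET}),\Delta_u)$ if $r\ge\eta_{VS}$, and $\max(\Delta,\Delta_{\rm RESET})$ otherwise.
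   - If $r<\eta_S$, the trial *fails*. If also $i<F$, set $x_{k+i+1}=x_{k+i}+s_{k+i}$.
2. If all trials fail, apply the *Cauchy test*
$$\phi(x_k)-\phi(x_k+s_k^{CP})\ge\eta_S\,\Delta M_{x_k}(s_k^{CP}).$$
If it is passed, the new base point is $x_k+s_k^{CP}$ and the new radius is $\max(\Delta,\Delta_{\rm RESET})$.
3. Otherwise the cycle *fails*. The base point is kept and the radius becomes $\eta_c\Delta$.

We denote the base point of cycle $j$ by $\hat x_j$. A run stops if it reaches a critical point of $\phi$. We take $\Delta_0\in[\Delta_{\rm RESET},\Delta_u]$, which is the state left by any successful cycle. Unless stated otherwise, the eigenvalues of the matrices $B_k$ lie in a fixed compact subinterval of $(0,\infty)$, as Gould & Robinson (2012) assume. The results of Sections 3 and 4 hold for both accelerators.

## 3. Convergence properties

**DEFINITION 3.1** Let $(x^*,y^*)$ be a Karush–Kuhn–Tucker pair for (NP), and put
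$$\mathcal A=\{i:c_i(x^*)=0\},\qquad \mathcal T=\ker J_{\mathcal A}(x^*),\qquad H_*=\nabla^2\mathcal L(x^*,y^*).$$
We call $x^*$ *regular* if $J_{\mathcal A}(x^*)$ has full row rank, $0<y_i^*<\sigma$ for $i\in\mathcal A$, and $H_*$ is positive definite on $\mathcal T$. Its *data* are $g_*=g(x^*)$, $c_*=c(x^*)$, $J_*=J(x^*)$, $y^*$ and $H_*$.

These are the assumptions on the solution in Theorems 3.10 and 3.11 of Gould & Robinson (2012). We normalize so that $x^*=0$ and $\phi(0)=0$, and we write $A_*=J_{\mathcal A}(0)$.

We call the algorithm *locally superlinear* at $x^*$ if, for any given eigenvalue bounds on $B_k$, every run starting sufficiently near $x^*$ reaches $x^*$ or converges to it Q-superlinearly.

**DEFINITION 3.2** The *limit model* and the *critical radius* are
$$M_*(d)=g_*^Td+\tfrac12d^TH_*d+\sigma\|[c_*+J_*d]^-\|_1,\qquad \Delta_*=\inf\{\|d\|_\infty: d\ne0,\ M_*(d)\le0\}.$$

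For $y\in[0,\sigma]^m$ let $P(v;y)=y^Tv+\sigma\|[v]^-\|_1$, and let $P(v)=P(v;y^*)$. This function of $v$ is non-negative, convex and positively homogeneous. We have the identities
$$\begin{aligned}\phi(x)&=\mathcal L(x,y)+P(c(x);y),\\ M_x^W(s)&=\mathcal L(x,y)+\nabla\mathcal L(x,y)^Ts+\tfrac12s^TWs+P(c(x)+J(x)s;y).\end{aligned}\tag{3.1}$$
Components with $y_i=0$ and $v_i\ge0$ contribute nothing to $P$, so we also apply $P$ to vectors indexed by $\mathcal A$. For such vectors, and for $y$ near $y^*$, regularity gives
$$P(v;y)\ge\kappa\|v\|. \tag{3.2}$$

Our first lemma collects standard estimates for the system
$$Ws-J_{\mathcal A}(x)^Ty_{\mathcal A}=-g(x),\qquad J_{\mathcal A}(x)s=-c_{\mathcal A}(x),\qquad y_i=0\quad(i\notin\mathcal A). \tag{3.3}$$
Order symbols refer to $x\to0$ and are uniform in $B$.

**LEMMA 3.3** Let $0$ be regular. There are $\mu,r_0>0$ such that the following hold for $x$ near $0$.

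(i) The pair $(s^P,y^P)$ solves (3.3) with $W=B$. With $W=H_x$ the system has a unique solution $(s^N,y^N)$, and we call $s^N$ the *Newton step*. The vectors $s^P$, $s^N$, $y^P-y^*$ and $y^N-y^*$ are $O(\|x\|)$. Moreover $\|x\|=O(\|s^P\|)$ and $x+s^N=o(\|x\|)$. If the second derivatives are locally Lipschitz, then $x+s^N=O(\|x\|^2)$.

(ii) If $0<\|\delta\|\le r_0$, then $M_x(s^N+\delta)\ge M_x(s^N)+\mu\|\delta\|^2$, and the directional derivative of $M_x$ at $s^N+\delta$ along $-\delta$ is negative.

(iii) We have $\phi(x)\ge\mu\|x\|^2$, $\ \Delta M_x(s^N)=(1+o(1))\phi(x)$ and $\phi(x+s^N)=O(\|x\|^2)$.

*Proof.* The matrix of (3.3) has a uniformly bounded inverse when $W=B$ or $W$ is near $H_*$. In the unknowns $(s,y-y^*)$ the right-hand side is $-(\nabla\mathcal L(x,y^*),c_{\mathcal A}(x))=O(\|x\|)$.

For $W=B$ the solution therefore has $0<y_i<\sigma$ on $\mathcal A$, and it satisfies the other linearized constraints strictly. Hence it is the predictor step with its unique multiplier. It follows that $H_x\to H_*$, so the same bounds hold for $(s^N,y^N)$.

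In the unknowns $(x+s^N,y^N-y^*)$ the right-hand side is
$$\big(H_xx-\nabla\mathcal L(x,y^*),\ J_{\mathcal A}(x)x-c_{\mathcal A}(x)\big). \tag{3.4}$$
This is $o(\|x\|)$, and is $O(\|x\|^2)$ in the Lipschitz case. In the unknowns $(s^N-s^P,y^N-y^P)$ the right-hand side is $((B-H_x)s^P,0)$. Thus $s^N=O(\|s^P\|)$, and so $\|x\|=O(\|s^P\|)$. This proves (i).

Choose $\nu,\mu>0$ with $H_*+\nu A_*^TA_*\succeq4\mu I$. For small $\delta$, (3.1) with $y=y^N$ gives
$$M_x(s^N+\delta)-M_x(s^N)=\tfrac12\delta^TH_x\delta+P(J_{\mathcal A}(x)\delta;y^N). \tag{3.5}$$
By (3.2), the last term is at least $\nu\|J_{\mathcal A}(x)\delta\|^2$ when $r_0$ is small. Hence
$$\delta^TH_x\delta+P(J_{\mathcal A}(x)\delta;y^N)\ge2\mu\|\delta\|^2 .$$
The left-hand side is minus the directional derivative in (ii), and is at most twice (3.5). This proves (ii).

Similarly,
$$\phi(x)=\tfrac12x^TH_*x+P(c_{\mathcal A}(x))+o(\|x\|^2), \tag{3.6}$$
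and $P(c_{\mathcal A}(x))\ge\nu\|A_*x\|^2+o(\|x\|^2)$. So $\phi(x)\ge\mu\|x\|^2$. By (3.1) with $y=y^*$,
$$M_x(s^N)=\mathcal L(x+s^N,y^*)+o(\|x\|^2)=o(\|x\|^2),$$
which gives the estimate of $\Delta M_x(s^N)$. The last claim follows from (3.6) and $c_{\mathcal A}(x+s^N)=O(\|x\|^2)$. □

Taking $x=0$ in (ii) shows that $\Delta_*>0$, and that the infimum defining it is attained when it is finite. If $H_*\succeq0$, then $M_*$ is convex with a strict minimizer at $0$. Otherwise $M_*$ is unbounded below. Therefore
$$\Delta_*=\infty\iff H_*\succeq0. \tag{3.7}$$

**LEMMA 3.4** Let $0$ be regular, and fix $\rho\in(0,\Delta_*)$ and $\Delta_{\min}>0$. The following hold for $x\neq0$ near $0$ and $\Delta\ge\Delta_{\min}$.

(i) The step $s^N$ is the unique minimizer of $M_x$ over $\|s\|_\infty\le\rho$.

(ii) If $\|s^{CP}\|_\infty\le\rho$, then the trial step is $s^N$.

(iii) If the Cauchy steps at $x$ and at $x+s^N$ obey this bound, then a cycle based at $x$ succeeds at its first or second trial.

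*Proof.* On the ball $\|s\|_\infty\le\rho$, $M_x$ converges uniformly to $M_*$, which is positive there except at $0$. Hence the points of the ball with $M_x(s)\le M_x(0)$ are uniformly $o(1)$. Part (i) now follows from Lemma 3.3(ii).

Consider (ii) for (EQP). The predictor identifies $\mathcal A$, and $s^N-s^P$ lies inside the accelerator trust region. So $s^P+s^A=s^N$, and this step satisfies (2.2) by (i).

For (EIQP), put $\delta=s^{CP}-s^N$, which is $o(1)$ by the first paragraph. The vector $\sigma J(x)^Tz$ is a subgradient of the penalty term at $s^{CP}$. So the left-hand side of the descent constraint at $-\delta$ is at most the directional derivative $M_x'(s^{CP};-\delta)\le0$. The other constraints also hold at $-\delta$. Thus $-\delta$ is a feasible local minimizer with value at most $M_x(s^{CP})$.

At any other feasible point of no larger norm, the direction towards $-\delta$ is feasible, and it is a direction of strict descent by Lemma 3.3(ii). Such a point is not stationary. Hence $s^A=-\delta$.

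For (iii), put $x'=x+s^N$ and suppose that the first trial fails. The second trial step is also a Newton step, and it gives a merit value of $O(\|x'\|^2)=o(\phi(x))$. By Lemma 3.3(iii), its ratio tends to one. □

**THEOREM 3.5** Let $x^*$ be regular. Algorithm 2.1 is locally superlinear at $x^*$ if either

(a) $\Delta_u<\Delta_*$; or

(b) the constraint $\alpha\le\bar\alpha(\|s^P\|)$ is added to (2.1), where $\bar\alpha\ge1$ and $t\bar\alpha(t)\to0$ as $t\downarrow0$.

The rate is Q-quadratic if the second derivatives are locally Lipschitz.

*Proof.* In either case there is a $\rho<\Delta_*$ such that $\|s^{CP}\|_\infty\le\rho$ at all points near $0$. Take a ball about $0$ on which $\|x+s^N\|\le\frac12\|x\|$ and Lemma 3.4 holds with $\Delta_{\min}=\Delta_{\rm RESET}$. By induction, every step is a Newton step and every cycle succeeds within two trials. So the radius never decreases and no step is discarded. Lemma 3.3(i) gives the rates. □

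The choice $\bar\alpha=1$ recovers the earlier convention of searching no further than the predictor step. The choice $\bar\alpha(t)=\max(1,t^{-1/2})$ still permits unbounded extrapolation. Neither affects the global analysis of Gould & Robinson (2012), because their Lemma 3.2 compares the Cauchy step only with steps having $\alpha\le1$.

Without (a) or (b), the following guarantee remains.

**THEOREM 3.6** If the base points of an infinite run converge to a regular solution, then they converge R-linearly.

*Proof.* Fix $\rho\in(0,\Delta_*)$ and put $\Delta_{\min}=\min(\Delta_{\rm RESET},\eta_c\rho)$. Infinitely many cycles succeed, and each leaves a radius of at least $\Delta_{\rm RESET}$. By Lemma 3.4(iii), a sufficiently late cycle with radius in $[\Delta_{\min},\rho]$ succeeds. So the radius eventually stays in $[\Delta_{\min},\Delta_u]$, and the number of consecutive failed cycles is bounded.

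At a late base point $x$, the argument for (3.5), applied with $W=B$, gives
$$D:=M_x^B(0)-M_x^B(s^P)=\tfrac12(s^P)^TBs^P+P(c_{\mathcal A}(x);y^P).$$
Hence $\|s^P\|^2=O(D)$. By (3.2), (3.6) and $\|x\|=O(\|s^P\|)$, we also have $\phi(x)=O(D)$. For $\alpha\in[0,1]$, convexity of $M_x^B$ yields
$$\Delta M_x(\alpha s^P)\ge\alpha D-\tfrac12\alpha^2\|H_x-B\|\,\|s^P\|^2.$$
A small fixed $\alpha$ now shows that $\Delta M_x(s^{CP})\ge\kappa\phi(x)$.

A successful cycle reduces $\phi$ by at least $\eta\eta_S\Delta M_x(s^{CP})$, and hence by a fixed factor. The result follows from $\phi(x)\ge\mu\|x\|^2$. □

## 4. Loss of superlinear convergence

Throughout this section we fix regular data with $\Delta_*<\infty$, and a number $\rho\in(0,\Delta_*)$. We first arrange that a watchdog sequence which leaves the vicinity of the solution cannot return, whatever its length.

**LEMMA 4.1** A problem with a regular solution at $0$ can be changed outside a neighbourhood of $0$, without loss of smoothness, so that

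(i) $0$ is the unique global minimizer of $\phi$, and the first and second derivatives of $f$ and $c$ are bounded;

(ii) if $\|x\|>\rho/4$, then $\phi(x)>1$, $x$ is not critical, and every trial step at $x$ satisfies $\|x+s\|\ge\|x\|$.

*Proof.* Choose $a\in(0,\rho/16]$ such that $\phi>0$ on $0<\|x\|\le2a$. Use a smooth cut-off to pass from the given functions on $\|x\|\le2a$ to
$$f(x)=1+\exp(-\|x\|^2),\qquad c(x)=e$$
on $\|x\|\ge3a$. Then add to $f$ a smooth non-negative function supported in $a<\|x\|<4a$, large enough that $\phi>0$ on $2a\le\|x\|\le3a$. This gives (i).

For $\|x\|>\rho/4$ we have $\phi(x)=1+\exp(-\|x\|^2)$ and
$$\Delta M_x(s)=\exp(-\|x\|^2)\,\big(\|x+s\|^2-\|x\|^2-2(x^Ts)^2\big). \tag{4.1}$$
Part (ii) follows from (2.2). □

On such a problem the trial steps and the matrices $H_x$ are bounded. A run with bounded base points therefore satisfies the compactness and boundedness assumptions of Gould & Robinson (2012, Theorem 3.4).

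Let $\mathcal N=\{w:z^TH_*w=0\text{ for all }z\in\mathcal T\}$. Then $\mathbb R^n=\mathcal T\oplus\mathcal N$, and $A_*$ maps $\mathcal N$ bijectively onto $\mathbb R^{|\mathcal A|}$. On $\mathcal T$ we use the norm $\|t\|_H=(t^TH_*t)^{1/2}$. We write
$$x=t+w,\qquad t\in\mathcal T,\quad w\in\mathcal N,\qquad u=\|t\|_H .$$
Let $Q(s)$ have components $\frac12s^T\nabla^2c_i(0)s$ for $i\in\mathcal A$.

Suppose that $\mathcal T\ne\{0\}$, and fix $B$. For $\xi\in\mathcal T$ with $\|\xi\|_H=1$, let $\pi=\pi(\xi)$ minimize $\xi^TH_*\pi+\frac12\pi^TB\pi$ over $\mathcal T$, and put $\lambda(\xi)=\|\xi+\pi\|_H$. The next lemma finds an invariant region in which the Newton step fails but the Cauchy step succeeds.

**LEMMA 4.2** Suppose that $0<\lambda(\xi)<1$ for all $\xi$. Let $\Gamma$ be a bounded open set containing every vector $Q(\pi)/\lambda(\xi)^2$. Suppose that, for all $\xi$ and all $\gamma$ in the closure of $\Gamma$,
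$$-P(-\gamma)<\pi^TH_*(\xi+\pi)<P(\gamma), \tag{4.2}$$
$$\tfrac12\lambda(\xi)^2+P(Q(\pi))<(1-\eta_S)\big(\tfrac12+P(\gamma)\big)<P(Q(\xi)). \tag{4.3}$$
Then, for small $\varepsilon>0$, the open set
$$\Omega=\{x:\ \|w\|<u<\varepsilon,\ \ c_{\mathcal A}(x)/u^2\in\Gamma\}$$
has $0$ in its closure. In a cycle based at $x\in\Omega$, with first matrix $B$ and radius at least $\Delta_{\rm RESET}$, the first trial step is $s^N$ and it fails. Moreover $s^{CP}=s^P$, this step passes the Cauchy test, and
$$x+s^P=u(\xi+\pi)+o(u)\in\Omega,\qquad\text{where }\xi=t/u.$$

*Proof.* For fixed $\gamma\in\Gamma$ and small $t$, the implicit function theorem solves $c_{\mathcal A}(t+w)=u^2\gamma$ with $w=O(u^2)$. So $0$ is in the closure of $\Omega$.

Now let $x\in\Omega$ and $\gamma=c_{\mathcal A}(x)/u^2$. All estimates below are uniform, and by compactness the strict inequalities in the hypotheses hold with a uniform margin.

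Since $A_*w=c_{\mathcal A}(x)+O(u^2)$, we have $w=O(u^2)$. By (3.3), the $\mathcal N$-components of $s^P$ and $s^N$ are also $O(u^2)$. Testing the first equation of (3.3) against $\mathcal T$ gives
$$s^P=u\pi+o(u),\qquad s^N=-u\xi+o(u).$$
Both steps satisfy $c_{\mathcal A}(x+s)=Q(s)+o(u^2)$. Hence, by (3.6),
$$\begin{aligned}\phi(x)&=u^2\big(\tfrac12+P(\gamma)+o(1)\big),\\ \phi(x+s^P)&=u^2\big(\tfrac12\lambda(\xi)^2+P(Q(\pi))+o(1)\big),\\ \phi(x+s^N)&=u^2\big(P(Q(\xi))+o(1)\big).\end{aligned}$$

Since $\lambda(\xi)<1$, we have $\pi\ne0$ and so $(s^P)^TH_xs^P>0$. Thus $\alpha\mapsto M_x(\alpha s^P)$ is strictly convex on the whole line. Near $\alpha=1$, the last term of (3.1) with $y=y^*$ is $P((1-\alpha)c_{\mathcal A}(x))$. The left and right derivatives at $\alpha=1$ are therefore
$$u^2\big(\pi^TH_*(\xi+\pi)-P(\gamma)+o(1)\big)\quad\text{and}\quad u^2\big(\pi^TH_*(\xi+\pi)+P(-\gamma)+o(1)\big).$$
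By (4.2) the first is negative and the second is positive. So $s^{CP}=s^P$, and the trial step is $s^N$ by Lemma 3.4(ii).

We have $\Delta M_x(s^P)\le\Delta M_x(s^N)=(1+o(1))\phi(x)$. The right inequality in (4.3) now shows that $s^N$ fails, and the left one shows that $s^P$ passes the Cauchy test.

Finally, at $x+s^P$ the quantities $u$, $w$ and $\gamma$ become $u(\lambda(\xi)+o(1))$, $O(u^2)$ and $Q(\pi)/\lambda(\xi)^2+o(1)$. Hence $x+s^P\in\Omega$. □

Ordinarily the watchdog would rescue such a cycle at its second trial. We now choose the curvature of the constraints so that the error left by the first Newton step aims the next predictor at a point where $M_*\le0$.

**THEOREM 4.3** Let regular data with $\mathcal T\ne\{0\}$ be given, and let $\Delta_0\ge\Delta_*$. Put $\zeta=\sqrt{1-\eta_S}$ and choose $\lambda\in(\zeta/(1+\zeta),\zeta)$. Then there exist

- a $C^2$ problem with these data, for which $0$ is the unique global minimizer of $\phi$,
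- positive-definite matrices $B$ and $B'$, and
- an open set $\Omega$ with $0$ in its closure,

all independent of $F$, with the following property. Suppose that $x_0\in\Omega$, and that each cycle uses $B$ in its first iteration and $B'$ thereafter. Then every trial fails, every Cauchy test is passed, the radius never changes, and
$$\hat x_j\to0,\qquad \|\hat x_{j+1}\|/\|\hat x_j\|\to\lambda .$$
It takes $\Theta(\log(1/\epsilon))$ cycles to produce any iterate of norm at most $\epsilon$. If $M_*$ takes a negative value on $\|d\|_\infty\le\Delta_0$, then the problem is of class $C^\infty$.

*Proof.* Choose $d$ with $0<\|d\|_\infty\le\Delta_0$ and $M_*(d)\le0$, taking $M_*(d)<0$ if possible. By (3.1), $M_*$ is positive on $\mathcal T\setminus\{0\}$. So the $\mathcal N$-component $b$ of $d$ is nonzero, and $A_*b=A_*d\ne0$.

For a constant $K>0$ to be chosen, let $q(x)=\frac12K\|t\|_H^2$ and define
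$$c(x)=c_*+J_*\big(x-q(x)b\big),\qquad f(x)=g_*^T\big(x-q(x)b\big)+\tfrac12t^TH_*t+h(w), \tag{4.4}$$
where
$$h(w)=\begin{cases}\frac12w^TH_*w&\text{if }M_*(d)<0,\\[2pt] \frac12w^TH_*w-|b^Tw|^{9/4}&\text{if }M_*(d)=0.\end{cases} \tag{4.5}$$
Then $\mathcal L(x,y^*)=\frac12t^TH_*t+h(w)$, so the problem has the prescribed data. We modify it away from $0$ by Lemma 4.1.

Put $\theta=1-\lambda$ and define $B$ by $x^TBx=\|t\|_H^2/\theta+\|w\|^2$. Let $B'$ be any positive-definite matrix with $z^TB'd=0$ for all $z\in\mathcal T$. Such a matrix exists because $d\notin\mathcal T$.

*Step 1: the first trial.* Here $\pi=-\theta\xi$, $\lambda(\xi)=\lambda$ and $Q(\xi)=-\frac12KA_*b$. So $Q(\pi)/\lambda^2$ is a single vector $\gamma_0$. Put $p_\pm=\frac12P(\mp A_*b)>0$. At $\gamma=\gamma_0$, conditions (4.2) and (4.3) reduce to
$$K(\theta/\lambda)^2p_->\theta\lambda,\qquad \lambda^2<\zeta^2,\qquad \zeta^2\big(\tfrac12+K(\theta/\lambda)^2p_+\big)<Kp_+ .$$
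Our choice of $\lambda$ gives $\zeta\theta<\lambda<\zeta$, so all three hold for large $K$. Lemma 4.2 then applies with $\Gamma$ a small ball about $\gamma_0$, and it provides $\Omega$.

*Step 2: the Newton point.* For $y$ supported on $\mathcal A$, put $\chi(y)=K(y-y^*)^TJ_*b$. Testing (3.3) against $z\in\mathcal T$ and against $b$ gives
$$z^TWs=-(1+\chi(y))\,z^TH_*t,\qquad b^TWs=\chi(y)/K-h'(w)b. \tag{4.6}$$
As a bilinear form, $\nabla^2\mathcal L(x,y)$ is block diagonal on $\mathcal T\oplus\mathcal N$. Its blocks are $(1+\chi(y))H_*$ on $\mathcal T$ and $h''(w)$ on $\mathcal N$. The form $B$ is also block diagonal.

Let $x\in\Omega$. Recall that $w$ and the $\mathcal N$-components of $s^P$ and $s^N$ are $O(u^2)$. The second equation of (4.6) therefore shows that $\chi(y^P)$ and $\chi(y^N)$ are $O(u^2)$. By the first equation, the $\mathcal T$-component of $s^N$ is $-(1+O(u^2))t$.

Write $x'=x+s^N=t'+w'$. Since $c$ is quadratic near $0$, we have $c_{\mathcal A}(x')=-q(s^N)A_*b$ exactly. Consequently
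$$t'=O(u^3),\qquad w'=\big(q(x')-q(s^N)\big)b=-\tfrac12Ku^2(1+O(u^2))\,b. \tag{4.7}$$

*Step 3: the second predictor.* Let $p=O(u^2)$ be the predictor step at $x'$, computed with $B'$. The linearized active constraints give
$$A_*p=\beta A_*d,\qquad \beta=q(s^N)+\nabla q(x')^Tp=\tfrac12Ku^2(1+O(u^2)).$$
So $z=p-\beta d$ lies in $\mathcal T$. The first equation of (4.6), applied at $x'$, gives
$$z^TB'z=z^TB'p=O(u^3)\|z\|.$$
Hence $p/\beta=d+O(u)$. The segment searched in (2.1) thus contains a point $d'=d+O(u)$ with $\|d'\|_\infty=\|d\|_\infty$.

The function values, first derivatives and predictor multiplier at $x'$ differ from those at $0$ by $O(u^2)$. Therefore
$$M_{x'}(d')=M_*(d)+\tfrac12\big(h''(w')-h''(0)\big)[b,b]+O(u). \tag{4.8}$$
If $M_*(d)<0$, the right-hand side tends to a negative number. If $M_*(d)=0$, then (4.5) and (4.7) show that its middle term is at most $-\kappa u^{1/2}$. In both cases, for small $\varepsilon$, the Cauchy step at $x'$ decreases the model by at least $u$.

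*Step 4: the rest of the cycle.* By (2.2), the second trial step decreases the model by at least $\eta u$. By Lemmas 3.3(iii) and 3.4(i), steps with $\|s\|_\infty\le\rho$ decrease it by at most $(1+o(1))\phi(x')=O(u^2)$. The second trial step is therefore longer than $\rho$, and the trial point has norm greater than $\rho/2$. By Lemma 4.1, this trial fails, as do all later trials in the cycle.

By Lemma 4.2, the cycle ends at $x+s^P=\lambda x+o(\|x\|)\in\Omega$ with the radius unchanged. Induction gives the stated limits. The other iterates of cycle $j$ have norm at least $\kappa\|\hat x_j\|^2$, by (4.7) and Lemma 4.1. This gives the number of cycles. □

The multiplier estimates attached to these base points are predictor multipliers, and they converge to $y^*$. So the run has successful iterates, in the sense of Gould & Robinson (2012, equation (3.26)), in every neighbourhood of $(x^*,y^*)$. By Theorem 3.6, base points converging to a regular solution cannot be slower than linear.

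The special form (4.4) is not essential.

**COROLLARY 4.4** Suppose that $M_*(d)<0$ in the preceding construction, and fix $F$. Keep $B$, $B'$ and $\Delta_0$, and perturb $f$ and $c$ by functions of sufficiently small $C^3$-norm. The new problem has a regular solution near $0$. From an open set of starting points with that solution in its closure, every trial fails and the base points converge to it linearly but not superlinearly.

*Proof.* The implicit function theorem gives a nearby regular solution with the same active set and nearby data. We measure $x$ from it. The hypotheses of Lemma 4.2 are strict conditions on compact sets and depend continuously on the derivatives at the solution, so they persist.

On $\Omega$ we have $y^P-y^*=u\dot y(\xi)+o(u)$, where $A_*^T\dot y_{\mathcal A}=B\pi+H_*\xi$. Thus (3.4) equals
$$u^2\Big(\tfrac12\nabla^3\mathcal L(0,y^*)[\xi,\xi]-\sum_{i\in\mathcal A}\dot y_i\nabla^2c_i(0)\xi,\ \ Q(\xi)\Big)+o(u^2).$$
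Solving for $x'$, and then solving (3.3) at $x'$ with $W=B'$, gives $p=u^2\bar p(\xi)+o(u^2)$. Here $\bar p$ depends continuously on $\xi$ and on the derivatives of order at most three at the solution. Before the perturbation, $\bar p=\frac12Kd$ by Step 3.

For small perturbations and small $u$, the Cauchy decrease at $x'$ is therefore at least $\frac12|M_*(d)|$. The decrease available within $\|s\|_\infty\le\rho$ can be made as small as we please, because the unperturbed $M_*$ is non-negative there. So the second trial step is again longer than $\rho$.

The remaining trial points of the cycle lie in a fixed bounded set. On this set the perturbation changes (4.1) by an arbitrarily small amount. Each of the at most $F$ further steps can thus reduce the squared distance to the original solution only by an arbitrarily small amount. This distance stays above $\rho/4$, and all the trials fail. Lemma 4.2 completes the proof. □

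It remains to treat vertices. When $\mathcal T=\{0\}$, the matrix of (3.3) has a bounded inverse whenever $W$ is bounded. Lemmas 3.3 and 3.4 then need no lower bound on the eigenvalues of the positive-definite matrices $B_k$.

**THEOREM 4.5** Let regular data with $\mathcal T=\{0\}$ be given, and let $\Delta_u\ge\Delta_*$. There is a $C^2$ problem with these data, for which $0$ is the unique global minimizer of $\phi$, with the following property. For any given upper bound on $\|B_k\|$, every run with $x_0\ne0$ sufficiently near $0$ is infinite and fails to converge, although its base points converge to $0$. This holds for every $\Delta_0\in[\Delta_{\rm RESET},\Delta_u]$ and every $F\ge1$.

*Proof.* Choose $d$ with $0<\|d\|_\infty\le\Delta_u$ and $M_*(d)\le0$. Use (4.4) and (4.5) with $t=0$, $w=x$, $b=d$ and $q(x)=\frac12\|x\|^2$, and apply Lemma 4.1.

Let $x\ne0$ be a base point near $0$, with radius at least $\Delta_{\min}=\min(\Delta_{\rm RESET},\eta_c\rho)$. Since $J_{\mathcal A}(x)$ is invertible, $s^P=s^N$. With either accelerator, the trial step therefore satisfies $M_x(s)\le M_x(s^N)$. By Lemma 3.4(i) there are two cases.

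*Case 1: $s=s^N$.* By (3.2) and (3.6), $\phi(x)\ge\kappa\|x\|$. Lemma 3.3(iii) then gives $r\ge\eta_{VS}$. As in (4.7), the new base point is
$$x'=\big(q(x')-q(s^N)\big)d=-\beta d,$$
and $\beta>0$ because $x'=o(\|s^N\|)$.

*Case 2: $\|s\|_\infty>\rho$.* By Lemma 3.4(ii), we also have $\|s^{CP}\|_\infty>\rho$, and so $\Delta>\rho$. By Lemma 4.1 the cycle fails. Its first trial point is an iterate of norm greater than $\rho/2$.

Thus the radius stays at least $\Delta_{\min}$ and the run is infinite. Case 2 cannot occur indefinitely in succession, so the base points tend to $0$.

Suppose that Case 2 occurs only finitely often. Then eventually $\Delta=\Delta_u$ and $x=-\beta d$ with $\beta\to0$. The Newton equation
$$s^N-(x^Ts^N)d=-x+q(x)d$$
shows that $s^N$ is a multiple of $d$. The multiple is positive because $s^N=-x+o(\beta)$. So $d$ lies on the segment searched in (2.1). As in (4.8),
$$M_x(d)=M_*(d)+\tfrac12\big(h''(x)-h''(0)\big)[d,d]+O(\beta)\le-\beta^{1/2}$$
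for small $\beta$. But $\Delta M_x(s^N)=O(\beta)$, so $s^N$ violates (2.2). This contradiction shows that Case 2 occurs infinitely often. □

Combining Theorems 3.5, 4.3 (with $\Delta_0=\Delta_u$) and 4.5 with (3.7) gives our main result.

**THEOREM 4.6** Fix regular data, the parameters of Algorithm 2.1 and either accelerator. The algorithm is locally superlinear at $x^*$ for every $C^2$ problem with these data if and only if
$$\Delta_u<\Delta_*.$$
In particular, this guarantee holds for all values of $\Delta_u$ if and only if $H_*$ is positive semidefinite on the whole of $\mathbb R^n$.

Gould & Robinson (2012, Section 4) also consider a safeguard $\|s\|_\infty\le\max(\Delta_{\rm LB},\Delta)$ in the predictor subproblem. Our results apply to that variant too. The safeguard is inactive near $x^*$, and Lemma 4.1 uses only (2.2).

## 5. Examples

### 5.1 *Linear convergence with the published parameters*

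Consider
$$\text{minimize}\quad \tfrac16\big(3x_2-2x_1^2-x_2^2+x_2^4\big)\quad\text{subject to}\quad c(x)=x_2-x_1^2\ge0. \tag{5.1}$$
We take $B_k=I$ and the parameters used in the experiments of Gould & Robinson (2012). These include $\sigma=1$, $\eta_S=0.01$, $F=1$, $\Delta_0=100$ and $\Delta_u=1000$. Then
$$\phi(x)=\tfrac12|c(x)|+\tfrac16\big(x_1^2-x_2^2+x_2^4\big).$$
This function is coercive. It is positive except at $0$, because $|c(x)|+x_1^2\ge|x_2|$. The origin is regular, with
$$y^*=\tfrac12,\qquad M_*(d)=\tfrac12|d_2|+\tfrac16(d_1^2-d_2^2),\qquad\Delta_*=3.$$

Problem (5.1) has the form (4.4), with $d=b=(0,6)^T$, $K=1$, $\theta=\frac13$, $B=B'=I$ and $h=(x_2^4-x_2^2)/6$. The quartic term does not affect Steps 1–3 of Theorem 4.3, since $M_*(d)<0$. Lemma 4.1 is not needed, because $F=1$ and $\phi$ is bounded away from zero outside any neighbourhood of $0$.

Here $u^2=x_1^2/3$, $P(\gamma)=|\gamma|/2$ and $\gamma_0=-\frac34$. Conditions (4.2) and (4.3) become
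$$\tfrac12|\gamma|>\tfrac29,\qquad \tfrac7{18}<0.99\cdot\tfrac12(1+|\gamma|)<\tfrac32,$$
and they hold for $\frac12\le|\gamma|\le\frac32$. So the base points converge linearly, with ratio $\frac23$, from every starting point with $x_1\ne0$ small and
$$\tfrac16x_1^2<|x_2-x_1^2|<\tfrac12x_1^2.$$
Table 1 shows one cycle. With either remedy in Theorem 3.5, convergence is Q-quadratic.

**TABLE 1** *One cycle on problem* (5.1), *to leading order as* $a\to0$

| Point | Location | Merit | Outcome |
|---|---|---|---|
| Base point | $(a,\frac34a^2)$ | $\frac7{24}a^2$ | – |
| First trial | $(0,-a^2)$ | $\frac12a^2$ | Fails (Maratos effect) |
| Second trial, with (EQP) | $(0,100)$ | About $1.7\times10^7$ | Fails (negative curvature) |
| Cauchy point | $(\frac23a,\frac13a^2)$ | $\frac7{54}a^2$ | Accepted with ratio $\frac{35}{47}$ |

### 5.2 *The need for strict complementarity*

With (EQP), Theorem 3.5 cannot be extended by allowing zero multipliers for active constraints. Take
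$$f(x)=\tfrac12\|x\|^2,\qquad c(x)=x_2+x_1^2,\qquad\sigma=1,\qquad B_k=3I.$$
At the solution $0$ the constraint gradient is nonzero, $H_*=I$ and $y^*=0$.

Let $x=(a,0)$ with $0<|a|\le\Delta_{\rm RESET}$. Then $s^P=-x/3$, and the linearized constraint is inactive at this step. For $\beta\ge0$,
$$M_x(-\beta x)=a^2\big(\tfrac12(1-\beta)^2+\max(0,2\beta-1)\big).$$
The (EQP) candidate is $-x$. It increases the model, so it is discarded. The Cauchy step has $\beta=\frac12$, or $\beta\in[\frac13,\frac12]$ under the bound in Theorem 3.5(b). It is accepted with $r=1$. The iterates therefore stay on the axis and converge only linearly.

## 6. Conclusions and future work

We have shown that, at regular solutions, the 'trust-region-free' method is guaranteed to converge superlinearly exactly when $\Delta_u<\Delta_*$. Rescaling the variables makes any finite $\Delta_*$ arbitrarily small, so no fixed choice of parameters is safe for all problems. Bounding the extrapolation in (2.1) removes the difficulty and requires no knowledge of $\Delta_*$. Our results do not contradict the global convergence theorem of Gould & Robinson (2012) or the local theory of Gould & Robinson (2010b). They concern the published algorithm, and we make no claim about its software implementation.

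Several ingredients come from earlier work. Lemma 3.3 is standard local SQP analysis in the tradition of Robinson (1974). The two-step acceptance argument is the watchdog idea of Chamberlain *et al.* (1982), and Theorem 3.5 with $\bar\alpha=1$ is essentially due to Gould & Robinson (2010b). The rejection of the first trial in Lemma 4.2 is the effect found by Maratos (1978).

Our lower bound differs from that of Yuan (1984) in its mechanism. There the method is monotone and a shrinking trust region restricts the steps. Here the radius is constant, the full Newton step is taken in every cycle, and the watchdog may be arbitrarily long. More recently, Wu *et al.* (2026) showed that one-step primal Q-superlinear convergence can fail for stabilized SQP. In Theorem 4.3 even R-superlinear convergence fails.

One question remains open. Theorem 4.5 covers any rule that generates bounded positive-definite predictor matrices, but the linear rate in Theorem 4.3 uses fixed matrices. We do not know whether the base points can converge only linearly when $B_k$ is generated by damped BFGS updates.
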